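# Tracking the Least-Squares Minimizer in Phaseless Reconstruction: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balan's Iterative Regularized Least-Square (IRLS) algorithm recovers a vector in $\mathbb C^n$ from $m$ noisy intensity measurements by gradually removing a quadratic penalty. He suggested that it succeeds because it tracks the global minimizer of the penalized criterion. For Gaussian frames we show that this hypothesis has a sharp threshold at $m=n\log n$. Above the threshold the minimizers form an analytic curve, and IRLS follows it at a dimension-free rate to the exact maximum likelihood estimate. This estimate attains the Cramér–Rao bound whenever that bound tends to zero. Below the threshold the algorithm starts asymptotically orthogonal to the minimizer, and the minimizer jumps with probability bounded away from zero. Discarding the largest measurements restores an analytic curve of least-squares minimizers at constant redundancy, for all signals and all small perturbations of the data.

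**AMS (MOS) Subject Classification Numbers:** 15A29, 60B20, 65H10, 90C26

**Key words:** Frame, phase retrieval, regularization path, maximum likelihood, Cramér–Rao lower bound

## 1. Introduction

Suppose a vector $x\in\mathbb C^n$ is observed through the noisy squared magnitudes of $m$ frame coefficients. Under Gaussian noise, the maximum likelihood estimate is the global minimizer of a nonconvex quartic. We ask whether it can be reached by continuation: add a penalty so large that the minimizer is zero, then follow the minimizer while the penalty is removed.

Balan [1] built the IRLS algorithm on this idea and compared it numerically with the Cramér–Rao lower bound (CRLB). He proposed that its good performance comes from tracking the global minimizer, and left this *tracking hypothesis* open. The error bounds in [1] assume that a point with a small criterion value has been found; see also the survey [2]. Bekkerman [3] studied a related homotopy. Cai, Liu and Wang [5] proved convergence to critical points for a similar bilinear splitting.

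Without noise or penalty, Sun, Qu and Wright [13] showed that there are no spurious local minimizers for $m\ge Cn\log^3n$ Gaussian vectors. This was reduced to $Cn\log n$ in [4]. McRae [11] obtained error bounds for second-order critical points under noise. Modified losses need only $m\ge Cn$, see for instance [8]. The harm done by the largest measurements when $m=o(n\log n)$ was observed for spectral initialization in [7] and for local convexity in [9]. Tracking requires more than these results give, namely uniqueness of the minimizer for noisy data and for every value of the penalty.

We determine when the tracking hypothesis holds, including the constant in the threshold. Some of our tools have known origins. Testing the Hessian in the signal direction comes from [13], truncation from [7], and leave-one-out arguments were developed for this problem in [10]. The one-point convexity inequality in Section 4.3 is modeled on the regularity condition of [6].

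Section 2 fixes notation and Section 3 states the results. Section 4 analyzes the criterion and the algorithm deterministically. Sections 5 and 6 treat Gaussian frames above and below the threshold. Section 7 contains conclusions.

## 2. Background

### 2.1. Problem Definition and Notations

Let $f_1,\dots,f_m\in\mathbb C^n$. Write $F_k=f_kf_k^*$, $u(k)=\langle u,f_k\rangle$ and $\theta=m/n$. On $\mathbb R^m$ we use the **normalized** scalar product $\langle a,b\rangle=\frac1m\sum a_kb_k$ and its norm. For Hermitian $X$ put
$$\mathcal A(X)_k=\langle Xf_k,f_k\rangle,\qquad \mathcal A^*b=\frac1m\sum_kb_kF_k,\qquad \alpha(u)=\mathcal A(uu^*).$$
Let $[\![u,v]\!]=\frac12(uv^*+vu^*)$ and $\operatorname{dist}(u,v)=\min_\varphi\|u-e^{i\varphi}v\|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. In operator expressions a scalar stands for a multiple of the identity.

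The data are $y=\alpha(x)+\nu$. Up to normalization, the criterion of [1] and its diagonal are
$$J_{\lambda,\mu}(u,v)=\|y-\mathcal A[\![u,v]\!]\|^2+\lambda\|u\|^2+\lambda\|v\|^2+\mu\|u-v\|^2,$$
$$L_\lambda(u)=\|y-\alpha(u)\|^2+2\lambda\|u\|^2 .$$
With $p=(u+v)/2$ and $d=(u-v)/2$ we have $[\![u,v]\!]=pp^*-dd^*$ and
$$J_{\lambda,\mu}=\|y-\mathcal A(pp^*-dd^*)\|^2+2\lambda\|p\|^2+(2\lambda+4\mu)\|d\|^2.\tag{2.1}$$
Let $Q=\mathcal A^*y$ have largest eigenvalue $a_1$, with unit eigenvector $e_1$.

**Algorithm 2.1 (IRLS, [1, Section 5]).** Fix $\rho,\gamma\in(0,1)$ and $\mu^{\min}>0$. Put $\lambda_t=\gamma^t\rho a_1$ and $\mu_t=\max(\lambda_t,\mu^{\min})$, and set
$$x^0=\frac{\sqrt{(1-\rho)a_1}}{\|\alpha(e_1)\|}\,e_1,\qquad x^{t+1}=\operatorname*{argmin}_uJ_{\lambda_t,\mu_t}(u,x^t).$$

Each step solves one linear system. We omit the optional rescaling described in [1].

A *second-order critical point* has zero gradient and positive semidefinite Hessian. We say that the data have a **regular path** if the following three conditions hold.

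- For every $\lambda\in[0,a_1)$, $L_\lambda$ has exactly one second-order critical point $z_\lambda$ up to phase, and it is the global minimizer.
- The map $\lambda\mapsto z_\lambda z_\lambda^*$ is real analytic.
- As $\lambda\uparrow a_1$, we have $z_\lambda\to0$ and $\operatorname{dist}(z_\lambda/\|z_\lambda\|,e_1)\to0$.

The endpoint $z_0$ is then the least-squares estimate.

An **optimal operator** at $\lambda$ is either $[\![u,v]\!]$, where $(u,v)$ minimizes $J_{\lambda,\mu}$ for some $\mu\ge0$, or $uu^*$, where $u$ minimizes $L_\lambda$.

In the **Gaussian model** the $f_k$ are independent standard complex Gaussian vectors, $x$ is a fixed unit vector, and the $\nu_k$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the frame. We take $n\le m\le n^2$, since beyond $n^2$ the map $\mathcal A$ is itself injective. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

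### 2.2. Existing Results

When the phase is referred to $x$, the CRLB of [1, Section 4.2] is
$$\mathrm{CRLB}=\frac{\sigma^2}{4m}\operatorname{tr}R^{-1}.\tag{2.2}$$
Here $R$ is the operator of the quadratic form $h\mapsto\|\mathcal A[\![x,h]\!]\|^2$ on the real space $\{h:\langle h,x\rangle\in\mathbb R\}$, which has dimension $2n-1$.

We use three standard estimates for independent standard complex Gaussian vectors [12, 14]. We also apply them in $x^\perp$ to the projections $f_k^\perp$, which are independent of the numbers $x(k)$.

**(F1)** For fixed $b\in\mathbb R^m$, with probability at least $1-2e^{-n}$,
$$\Big\|\frac1m\sum b_k(F_k-I)\Big\|\le C\big(\|b\|\theta^{-1/2}+\|b\|_\infty/\theta\big).$$

**(F2)** For a fixed index set $S$, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_{k\in S}F_k\Big\|^{1/2}\le\sqrt n+C\sqrt{|S|+t}.$$

**(F3)** For a fixed matrix $A$, with probability at least $1-4e^{-t}$,
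$$|\langle Af_k,f_j\rangle-\delta_{jk}\operatorname{tr}A|\le C\big(\sqrt t\,\|A\|_F+t\|A\|\big).$$

## 3. New Tracking Results

**Theorem 3.1.** Fix $\varepsilon>0$, $\rho\in(0,1)$ and $\mu^{\min}>0$. There are $\gamma_0<1$ and $C$, depending only on these parameters, with the following property. In the Gaussian model, suppose that
$$m\ge(1+\varepsilon)\,n\log n,\qquad \sigma^2=o(m/n).$$
Then w.h.p. the following statements hold.

1. The data have a regular path. For all $\lambda\in[0,a_1)$ and $\mu\ge\mu^{\min}$, the pair $(z_\lambda,z_\lambda)$ is the only global minimizer of $J_{\lambda,\mu}$, up to a common phase.
2. For all $\gamma\in[\gamma_0,1)$ and $t\ge0$,
$$\operatorname{dist}(x^t,z_{\lambda_t})\le\big(C(1-\gamma)+o(1)\big)\gamma^t,\qquad \operatorname{dist}(x^t,z_0)\le C\gamma^t.$$
3. The limit satisfies $\operatorname{dist}(z_0,x)^2=(1+o(1))\,\mathrm{CRLB}=(1+o(1))\,\sigma^2n/m$.

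The proof is given in Section 5.2.

**Theorem 3.2.** There is an absolute constant $p_0>0$ with the following property. Fix $\varepsilon,\rho\in(0,1)$. In the Gaussian model, suppose that
$$n\le m\le(1-\varepsilon)\,n\log n,\qquad\sigma=0.$$

1. W.h.p. $|\langle e_1,x\rangle|=o(1)$, and every optimal operator $X$ at every $\lambda\in[0,\rho a_1]$ is nonzero and satisfies $|\langle Xe_1,e_1\rangle|=o(\|X\|)$, uniformly.
2. With probability at least $p_0-o(1)$, there is no continuous curve $\lambda\mapsto X_\lambda$ of optimal operators on $(0,a_1)$.

The proof is given in Section 6.

**Theorem 3.3.** There are absolute constants $C,c_1,c_2>0$ such that a Gaussian frame with $m\ge Cn$ vectors has the following property with probability at least $1-Ce^{-n}$. Take any $x\ne0$ and any $\nu$ with $\|\nu\|\le c_2\|x\|^2$. Discard the $\lfloor c_1m\rfloor$ largest entries of $y=\alpha(x)+\nu$, replacing them and their frame vectors by zero. Then the remaining data have a regular path, and
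$$\|z_0z_0^*-xx^*\|_F\le3\|\nu\|.$$

The proof is given in Section 5.3.

**Remark 3.4.** Above the threshold, the starting point $x^0$ is asymptotically equal to the minimizer at $\lambda_0$. Below the threshold it is asymptotically orthogonal to it. Part (2) of Theorem 3.2 is an obstruction that no choice of schedule can remove.

**Remark 3.5.** The simulations in [1] use $n=100$ and redundancies $4$, $6$ and $8$. Since $\log100\approx4.6$, they cannot distinguish constant from logarithmic redundancy.

## 4. Analysis of the Criterion and of the IRLS Algorithm

In this section the frame and the data are arbitrary. Put
$$q(X,Y)=\operatorname{tr}XY+\operatorname{tr}X\operatorname{tr}Y,\qquad q(X)=q(X,X).$$
This is the expectation of $\langle\mathcal AX,\mathcal AY\rangle$ for a Gaussian frame. Fix $g\in(0,1]$ and consider two hypotheses.

**(H1)** $\|\mathcal AX\|^2\ge(1-\delta)q(X)$ for all Hermitian $X$ of rank at most $3$.

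**(H2)** There is a unit vector $e$ such that
$$Q\preceq(2-g+\delta)I+g\,ee^*,\qquad\langle Qe,e\rangle\ge2-\delta,\qquad\|\alpha(e)\|^2\le2+\delta.$$

By (H2), $|a_1-2|\le\delta$, and all other eigenvalues of $Q$ are at most $2-g+\delta$.

The proofs rest on the *excess form*
$$\mathcal E(X,Y)=\langle\mathcal AX,\mathcal AY\rangle-(1-\delta)q(X,Y),\qquad \mathcal E(X)=\mathcal E(X,X).$$
It may be very large. However, by (H1) it is positive semidefinite on the Hermitian operators with range in any given three-dimensional space. The identity $|w|^2=(\operatorname{Re}w)^2+(\operatorname{Im}w)^2$, applied termwise and in expectation, gives
$$\mathcal E(uu^*,hh^*)=\mathcal E([\![u,h]\!])+\mathcal E([\![u,ih]\!])\ge\mathcal E([\![u,h]\!])\ge0.\tag{4.1}$$
Below, $\eta$ denotes quantities bounded by $C\delta^{1/8}$. Constants may depend on $g$, and in Theorem 4.2 also on $\rho$ and $\mu^{\min}$.

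**Theorem 4.1.** If (H1) and (H2) hold with $\delta$ sufficiently small, then the data have a regular path. Write $z_\lambda=\sqrt s\,v$ with $\|v\|=1$. Then
$$\operatorname{dist}(v,e)+|2s+\lambda-2|+s\,\mathcal E(vv^*)\le\eta.\tag{4.2}$$
Moreover, if $w$ denotes the component of $p\in\mathbb C^n$ orthogonal to $v$, then
$$L_\lambda(p)-L_\lambda(z_\lambda)\ge(\|p\|^2-s)^2+g\|w\|^2.\tag{4.3}$$

**Theorem 4.2.** Suppose in addition that

**(H3)** $\|\alpha(e_1)\|^2\le2+\delta$, and $\|\mathcal A^*(y-\alpha(z_\lambda))\|\le\lambda+\delta$ for all $\lambda\in[0,a_1)$.

If $\delta$ is sufficiently small, then $(z_\lambda,z_\lambda)$ is the only minimizer of $J_{\lambda,\mu}$ up to a common phase, for every $\mu\ge\mu^{\min}$. There are constants $\gamma_0<1$ and $C$ such that, for $\gamma\in[\gamma_0,1)$,
$$\operatorname{dist}(x^t,z_{\lambda_t})\le C(1-\gamma+\sqrt\delta)\gamma^t,\qquad\operatorname{dist}(x^t,z_0)\le C\gamma^t.$$

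### 4.1. Proof of Theorem 4.1

Let $0\le\lambda<a_1$. By (H1), $L_\lambda$ is coercive, so it has a second-order critical point $z$. The origin is not one, so $z=\sqrt s\,v$ with $s>0$. Choose the phase so that $\chi=\langle v,e\rangle\ge0$. With $Z=\lambda-Q+\mathcal A^*\alpha(z)$, we have the exact expansion
$$L_\lambda(p)-L_\lambda(z)=\|\mathcal A(pp^*-zz^*)\|^2+2\operatorname{tr}Z(pp^*-zz^*).\tag{4.4}$$
The first- and second-order conditions are therefore
$$Zz=0,\qquad 2\|\mathcal A[\![z,h]\!]\|^2+\langle Zh,h\rangle\ge0\quad\text{for all }h.$$

*Step 1: location of $z$.* The equation $\langle Zv,v\rangle=0$ reads
$$2(1-\delta)s+s\,\mathcal E(vv^*)=\langle Qv,v\rangle-\lambda.\tag{4.5}$$
Thus $s$ and $s\mathcal E(vv^*)$ are bounded, and $\langle Qv,v\rangle\ge\lambda$. With $D=2-\lambda-2s$, (H2) gives
$$D\ge g(1-\chi^2)+s\,\mathcal E(vv^*)-C\delta.\tag{4.6}$$
Since $\mathcal E(ee^*)\le3\delta$, the Cauchy–Schwarz inequality and (4.1) give
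$$s\,\mathcal E(vv^*,ee^*)\le C\delta^{1/2},\qquad |s\,\mathcal E(vv^*,[\![v,e]\!])|\le C\delta^{1/4}.$$

Adding the second-order conditions for $h=e$ and $h=ie$ gives
$$2\langle\alpha(z),\alpha(e)\rangle\ge2-\lambda-\delta.$$
As $q(vv^*,ee^*)=1+\chi^2$, this implies $D\le2s\chi^2+C\delta^{1/2}$. Comparison with (4.6) shows that $\chi\ge c>0$.

The operator $P=(2-g+\delta)I+gee^*-Q$ is positive semidefinite, with $\langle Pe,e\rangle\le2\delta$ and $\langle Pv,v\rangle\le3$. Hence $\operatorname{Re}\langle Qv,e\rangle=2\chi+O(\delta^{1/2})$. Since $q(vv^*,[\![v,e]\!])=2\chi$, the equation $\operatorname{Re}\langle Zv,e\rangle=0$ becomes $\chi D=O(\delta^{1/4})$. Therefore $D=O(\delta^{1/4})$, and (4.6) yields (4.2).

*Step 2: global optimality.* For $w\perp v$, (H2), (4.1) and (4.2) give
$$\langle Zw,w\rangle\ge(\lambda-2+g+s-\eta)\|w\|^2\ge(g-s-\eta)\|w\|^2.\tag{4.7}$$
If $w$ is the component of $p$ orthogonal to $v$, direct expansion gives
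$$q(pp^*-zz^*)=2(\|p\|^2-s)^2+2s\|w\|^2.\tag{4.8}$$
Insert (H1), (4.7) and (4.8) in (4.4), and use $Zz=0$. The terms $\pm2s\|w\|^2$ cancel up to $O(\delta)\|w\|^2$, and (4.3) follows. So $z$ is the unique global minimizer up to phase.

By (4.3), the Hessian at $z$ is positive definite transversally to the phase circle. The analytic implicit function theorem gives an analytic family of local minimizers for nearby $\lambda$. By uniqueness these are the $z_\lambda$. Finally, (4.5) gives $s\to0$ and $\langle Qv,v\rangle\to a_1$ as $\lambda\uparrow a_1$, and $a_1$ is simple. $\square$

The path is also Lipschitz. Take $p=z_{\lambda'}$ in (4.3) and put $s'=\|p\|^2$. The left side is at most $2(\lambda-\lambda')(s'-s)$. Together with (4.8), this gives
$$\|z_\lambda z_\lambda^*-z_{\lambda'}z_{\lambda'}^*\|_F\le C|\lambda-\lambda'|.\tag{4.9}$$

### 4.2. Proof of Theorem 4.2: Optimality

Fix $\lambda$ and $\mu\ge\mu^{\min}$. Given a pair $(u,v)$, with $p,d$ as in (2.1), choose the phase of $z=z_\lambda$ so that $\langle p,z\rangle\ge0$. Put
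$$h=p-z,\qquad\Delta=pp^*-dd^*-zz^*,\qquad W=2(\lambda+\mu)-Z.$$
Since $Zz=0$,
$$E:=J_{\lambda,\mu}(u,v)-L_\lambda(z)=\|\mathcal A\Delta\|^2+2\langle Zh,h\rangle+2\langle Wd,d\rangle.\tag{4.10}$$
By (H3), $Z\succeq-\delta$ and $W\succeq2\mu-\delta>0$.

If $s\le g/2$, then $Z\succeq0$ by (4.7). Hence $E\ge0$, with equality only when $d=0$ and $\Delta=0$.

Now suppose $s\ge s_0:=\frac12\min(g,1-\rho)$. This covers the remaining case, and by (4.2) it covers all $\lambda\le\rho a_1$. The number $N=\|pp^*-zz^*\|_F$ satisfies
$$2N^2\ge\|p-z\|^2\|p+z\|^2\ge\|h\|^2\max(s,\|h\|^2),\qquad N\le\|\Delta\|_F+\|d\|^2.$$
Thus $\|h\|^2\le C\min(N,N^2)\le C(\|\Delta\|_F^2+\|d\|^2)$. For small $\delta$, (H1) and (4.10) now give
$$E\ge c\big(\|\mathcal A\Delta\|^2+\|h\|^2+\|d\|^2\big).\tag{4.11}$$
This proves the uniqueness assertion.

### 4.3. Proof of Theorem 4.2: Iterations

From now on $\lambda\le\rho a_1$, and $\mu$ lies in the bounded range used by the algorithm.

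*Step 1: a descent direction.* Let $\phi(r)=J_{\lambda,\mu}(z+r(u-z),\,z+r(v-z))$. We claim that there is a constant $E_*>0$ such that
$$E\le E_*\quad\Longrightarrow\quad\phi'(1)\ge E/2.\tag{4.12}$$
Put $T=2[\![z,h]\!]$ and $\varrho=\|h\|+\|d\|$. Then $\Delta-T=hh^*-dd^*$, and $\varrho^2\le CE$ by (4.11). Differentiating (4.10) gives
$$\tfrac12\phi'(1)=E+\langle\mathcal A\Delta,\mathcal A(\Delta-T)\rangle.$$
We have $|q(\Delta,\Delta-T)|\le C\varrho^3$. The operators $\Delta$ and $T$ have range in the span of $z,h,d$, so
$$\mathcal E(\Delta,\Delta-T)\ge-\tfrac14\mathcal E(T)\ge-\mathcal E(zz^*,hh^*).$$
On the other hand, $q(\Delta)\ge2s\|h\|^2-C\varrho^3$ because $\langle h,z\rangle$ is real. By (4.2) and $Q\preceq2+\delta$,
$$\langle Zh,h\rangle\ge\mathcal E(zz^*,hh^*)-(s+\eta)\|h\|^2.$$
Hence (4.10) gives $E\ge2\mathcal E(zz^*,hh^*)-\eta\varrho^2-C\varrho^3$. Altogether,
$$\tfrac12\phi'(1)\ge\tfrac12E-\eta\varrho^2-C\varrho^3,$$
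which proves (4.12).

*Step 2: one iteration.* Put
$$E_t=J_{\lambda_t,\mu_t}(x^{t+1},x^t)-\min L_{\lambda_t},\qquad\epsilon_t=\lambda_t-\lambda_{t+1},$$
and suppose that both are below a small constant. Take $(u,v)=(x^{t+1},x^t)$. Let $J$, $z$ and $E$ refer to the new parameters $(\lambda_{t+1},\mu_{t+1})$. Since $0\le\mu_t-\mu_{t+1}\le\epsilon_t$, inequalities (4.9) and (4.11) give
$$E\le E_t+\epsilon_t\big(2\|z\|^2-\|u\|^2-\|v\|^2\big)\le E_t+C\epsilon_t\sqrt{E_t}+C\epsilon_t^2.\tag{4.13}$$

The vector $u$ was optimal for the old parameters, so $\|\nabla_uJ(u,v)\|\le C\epsilon_t$. By (4.12), the derivative of $J(u,\cdot)$ at $v$ in the direction $v-z$ is at least $E/2-C\epsilon_t\sqrt E$.

Along this line $J(u,\cdot)$ is a quadratic polynomial with leading coefficient
$$\|\mathcal A[\![u,v-z]\!]\|^2+(\lambda_{t+1}+\mu_{t+1})\|v-z\|^2.$$
This coefficient is at most $CE$. Indeed, $[\![u,v-z]\!]=\Delta-[\![u-z,z]\!]$, and (H3) gives $\mathcal A^*\alpha(z)\preceq C$. Hence $\|\mathcal A[\![u-z,z]\!]\|^2\le C\|u-z\|^2$, and (4.11) applies.

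Since $J$ is symmetric, $x^{t+2}$ minimizes $J(u,\cdot)$. Comparison with $v-r(v-z)$ gives
$$E_{t+1}\le E-r\big(E/2-C\epsilon_t\sqrt E\big)+Cr^2E.$$
Choose a small constant $r>0$, and use (4.13) and Young's inequality. We obtain
$$E_{t+1}\le(1-c)E_t+C\epsilon_t^2.\tag{4.14}$$

*Step 3: initialization and induction.* By the choice of $x^0$ and by (H1),
$$L_{\lambda_0}(x^0)=\|y\|^2-\frac{(a_1-\lambda_0)^2}{\|\alpha(e_1)\|^2},\qquad\min L_{\lambda_0}\ge\|y\|^2-\frac{(a_1-\lambda_0)^2}{2-2\delta}.$$
Thus $E_0\le C\delta$ by (H3). Also $\epsilon_t\le3(1-\gamma)\gamma^t$. Take $\gamma_0$ close to $1$, with $\gamma_0^2\ge1-c/2$. Induction in (4.14) gives
$$E_t\le C\big(\delta+(1-\gamma)^2\big)\gamma^{2t},$$
and this keeps $E_t$ in the range required in Step 2. The two distance bounds follow from (4.11) and (4.9). $\square$

## 5. Performance Bounds for Gaussian Frames

### 5.1. Three Estimates

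Put $\ell=\log m$ and $\kappa=\ell/\theta$. The threshold corresponds to $\kappa=1$.

**Lemma 5.1.** Consider a Gaussian frame with $m\ge n$.

1. With probability at least $1-Ce^{-n}$, all $b\in\mathbb R^m$ satisfy
$$\|\mathcal A^*b\|\le C(\|b\|+\|b\|_\infty/\theta).$$
2. For every $\delta>0$ there are $C_\delta,c_\delta>0$ with the following property. If $m\ge C_\delta n$, then with probability at least $1-Ce^{-n}$, (H1) holds after any set of at most $c_\delta m$ frame vectors is replaced by zero.
3. Fix a unit vector $x$ and $t\in(0,\infty]$. Let $Q_t=\frac1m\sum|x(k)|^2F_k$, where the sum is over the $k$ with $|x(k)|^2\le t\ell$. Then w.h.p.
$$Q_t\preceq2xx^*+\big(1+\min(t,1)\kappa\big)(I-xx^*)+o(1+\kappa).$$

**Proof.** (1) By (F2) and a union bound, every index set $S$ satisfies
$$\Big\|\sum_{k\in S}F_k\Big\|\le C\big(n+|S|\log(em/|S|)\big).$$
We may assume $b\ge0$. Integrate this bound over the level sets $\{k:b_k>r\}$, $0\le r\le\|b\|_\infty$. Their relative size is at most $\min(1,\|b\|^2/r^2)$, which gives the claim.

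(2) Normalize $q(X)=1$ and let $\psi(r)=\min(r^2,K)$. The fourth moment of $\mathcal A(X)_k$ is bounded, so $\mathbb E\psi(\mathcal A(X)_k)\ge1-C/K$. On the event $\|\frac1m\sum F_k\|\le C$, the empirical mean of $\psi(\mathcal A(X)_k)$ is $C\sqrt K$-Lipschitz in $X$ for the Frobenius norm. The admissible $X$ have an $r$-net of size $(C/r)^{Cn}$.

Choose $K=C/\delta$ and $r=c\delta/\sqrt K$. Hoeffding's inequality on the net makes the empirical mean at least $1-\delta/2$ for all $X$, provided $C_\delta$ is large. Deleting $c_\delta m$ terms costs at most $c_\delta K$.

(3) Condition on the $x(k)$. W.h.p. $\langle Q_tx,x\rangle\le2+o(1)$ and $\max|x(k)|^2\le(1+o(1))\ell$. The component of $Q_tx$ in $x^\perp$ is Gaussian, with norm $O(\theta^{-1/2})=o(1+\kappa)$.

On $x^\perp$, split the weights $|x(k)|^2$ at the level $\zeta(\theta+\ell)$, where $\zeta>0$ is fixed. By (F1), the small weights contribute at most $1+C\zeta(1+\kappa)+o(1+\kappa)$. The expected number of large weights is $n\theta e^{-\zeta\theta}m^{-\zeta}=o(n)$. By (F2), they contribute at most $(1+o(1))\min(t,1)\kappa$. Now let $\zeta\to0$. $\square$

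### 5.2. Proof of Theorem 3.1

All estimates in this proof hold w.h.p. We have $\theta\to\infty$ and $\kappa\le(1+\varepsilon)^{-1}+o(1)$. By Gaussian tail bounds and (F1),
$$\|\nu\|_\infty\le C\sigma\sqrt\ell=o(\theta),\qquad\|\mathcal A^*\nu\|\le C\sigma\theta^{-1/2}=o(1).$$
Also $\|\alpha(x)\|^2\to2$. Lemma 5.1 therefore gives (H1) and (H2) with $e=x$, $g=\varepsilon/(1+\varepsilon)$ and some $\delta\to0$. In particular, Theorem 4.1 applies. For parts (1) and (2) it remains to verify (H3) with some $\delta\to0$.

*Step 1: the eigenvector.* Let $(a^{(k)},e^{(k)})$ be a top eigenpair of $Q-y_kF_k/m$. It is independent of $f_k$, so $|e^{(k)}(k)|\le C\sqrt\ell$ for all $k$. Testing with $x$ gives $a^{(k)}\ge2-o(1)$. By the spectral gap of $Q$, the component of $e^{(k)}$ orthogonal to $e_1$ has norm at most
$$C\|(Q-a^{(k)})e^{(k)}\|\le C|y_k|\sqrt\ell\,\|f_k\|/m\le C\sqrt{\ell/n}.$$
It follows that $|e_1(k)|\le C\sqrt\ell$ for all $k$.

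By (H2), $h=e_1-x$ has norm $o(1)$ for a suitable phase of $e_1$. Since $\|\alpha(h)\|_\infty\le C\theta$, Lemma 5.1(1) gives
$$\|\alpha(h)\|^2=\langle(\mathcal A^*\alpha(h))h,h\rangle\le C(\|\alpha(h)\|+1)\|h\|^2.$$
Thus $\|\alpha(h)\|\to0$. The triangle inequality in $\ell^4$ gives $\|\alpha(e_1)\|^2\to2$.

*Step 2: individual residuals.* Take a grid of mesh $1/m$ in $[0,3]$. For each index $k$ and each grid point $\lambda'$, remove the $k$th term from $L_{\lambda'}$ and let $z'$ minimize the result over $\|u\|\le2$. The vector $z'$ can be chosen independent of $f_k$. A union bound gives, for all $k$ and $\lambda'$,
$$|\langle z',f_k^\perp\rangle|\le C\sqrt\ell\,\|(I-xx^*)z'\|.\tag{5.1}$$
In particular $r'=y_k-|z'(k)|^2$ satisfies $r'^2=o(m)$.

Let $|\lambda-\lambda'|\le1/m$ and $r=y-\alpha(z_\lambda)$. The optimality of $z_\lambda$ and of $z'$ gives
$$0\le L_\lambda(z')-L_\lambda(z_\lambda)\le(r'^2-r_k^2+C)/m.\tag{5.2}$$
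By (4.2) and (4.3), this forces $\|(I-xx^*)z'\|=o(1)$ and $|\langle z',x\rangle|^2=1-\lambda/2+o(1)$. Now (5.1) bounds $r'$, and (5.2) gives $r_k^2\le r'^2+C$. Hence, uniformly in $k$ and $\lambda$,
$$|r_k|\le\tfrac\lambda2|x(k)|^2+o(\theta).\tag{5.3}$$

*Step 3: the residual operator.* Let
$$b=r-\nu-\tfrac\lambda2\alpha(x)=\mathcal A(Y),\qquad Y=(1-\tfrac\lambda2)xx^*-z_\lambda z_\lambda^*.$$
By (4.2), both $q(Y)$ and $\mathcal E(Y)$ are $o(1)$, so $\|b\|=o(1)$. Consider the positive part of $b$ and the negative part of $b+\lambda\alpha(x)$. Both have norm at most $\|b\|$, and by (5.3) both have entries $o(\theta)$. Lemma 5.1(1) gives
$$-\tfrac\lambda2Q_\infty-o(1)\preceq\mathcal A^*r\preceq\tfrac\lambda2Q_\infty+o(1).$$
As $\|Q_\infty\|\le2+o(1)$, (H3) holds. This proves parts (1) and (2).

*Step 4: the Cramér–Rao bound.* By (H1), $R\succeq(1-\delta)/2$. Also
$$\operatorname{tr}R=\frac1m\sum|x(k)|^2\|f_k\|^2=(1+o(1))n.$$
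Since $\operatorname{tr}R^{-1}\ge(2n-1)^2/\operatorname{tr}R$, we get $\operatorname{tr}R^{-1}=(4+o(1))n$. By (2.2), $\mathrm{CRLB}=(1+o(1))\sigma^2/\theta$.

If $\sigma=0$, then $z_0=x$. Otherwise put $N=\mathcal A^*\nu$ and
$$h_0=(I-xx^*)Nx=\frac1m\sum\nu_kx(k)f_k^\perp.$$
This vector is conditionally Gaussian, so $\|h_0\|^2=(1+o(1))\sigma^2/\theta$. The variance of $\langle Nx,x\rangle$ is $2\sigma^2/m$, so this number is $o(\|h_0\|)$.

Separating the $k$th summand of $h_0$ shows that $\mathbb E|h_0(k)|^4\le C\sigma^4/\theta^2$. Thus $\|\alpha(h_0)\|/\|h_0\|^2$ is bounded in probability. By (4.1) and Cauchy–Schwarz,
$$\mathcal E([\![x,h_0]\!])\le\sqrt{3\delta}\,\|\alpha(h_0)\|=o(\|h_0\|^2).$$

For any $h$, with $\Delta=2[\![x,h]\!]+hh^*$, we have
$$L_0(x+h)-L_0(x)=\|\mathcal A\Delta\|^2-2\operatorname{tr}N\Delta.$$
At $h=h_0$ this equals $-(2+o(1))\|h_0\|^2$. Now take $h=z_0-x$, with $\langle z_0,x\rangle\ge0$. Then $\|h\|=o(1)$ by (4.2), and by (H1) the same expression is at least
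$$(2-o(1))\|h\|^2-4\operatorname{Re}\langle h_0,h\rangle-o(\|h_0\|\|h\|).$$
Since $z_0$ is the minimizer, $\|h-h_0\|=o(\|h_0\|)$. This proves part (3). $\square$

### 5.3. Proof of Theorem 3.3

By homogeneity we may take $\|x\|=1$. Fix a small $\delta>0$. Choose $c_1$ from Lemma 5.1(2), so that (H1) holds after the deletion. We mark objects formed from the retained measurements with a prime.

Since $\frac1m\sum|y_k|\le C$, all retained entries satisfy $y_k\le K:=C/c_1$. Put $b^x_k=\min(|x(k)|^2,K)$. If $\theta$ is large enough, then with probability at least $1-Ce^{-n}$,
$$\mathcal A^*b^x\preceq I+xx^*+\delta\quad\text{for all unit }x.\tag{5.4}$$
Indeed, for fixed $x$ the expectation is at most $I+xx^*$. For a unit vector $w$, the variables $b^x_k|w(k)|^2$ have subexponential norm at most $CK$. Bernstein's inequality and a net in $w$ therefore give the bound, with $\delta/2$, on a net in $x$ of mesh $c\delta/\sqrt K$. Lemma 5.1(1) extends it to all $x$, because
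$$|b^x_k-b^{\tilde x}_k|\le\min\big(K,\,2\sqrt K\,|x(k)-\tilde x(k)|\big).$$

For retained indices we have
$$y_k\le b^x_k+\min(|\nu_k|,K),\qquad|x(k)|^2\le b^x_k+|\nu_k|.$$
Also $\|b^x\|^2\le\langle(\mathcal A^*b^x)x,x\rangle\le2+\delta$. Hence
$$Q'\preceq I+xx^*+\delta+C(c_2+K/\theta),\qquad\|\alpha'(x)\|\le\sqrt{2+\delta}+c_2.$$
By (H1),
$$\langle Q'x,x\rangle=\|\alpha'(x)\|^2+\langle\nu,\alpha'(x)\rangle\ge2-2\delta-2c_2.$$
For small $c_2$ and large $\theta$, (H2) therefore holds with $e=x$, $g=1$ and $C\delta$ in place of $\delta$. Theorem 4.1 gives a regular path.

Finally, $L'_0(z_0)\le L'_0(x)$ implies $\|\mathcal A'(z_0z_0^*-xx^*)\|\le2\|\nu\|$. The error bound follows from (H1). $\square$

## 6. Analysis Below the Threshold

We now prove Theorem 3.2. For $\lambda$ near $a_1$, the criterion reduces to a function of the coefficients that belong to the largest measurements. The leading term fixes their moduli. Their phases then maximize a random Hermitian form on a torus, and this maximizer can jump.

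Here $\kappa\ge1/(1-\varepsilon)$, and the $y_k=|x(k)|^2$ are independent standard exponential variables. Relabel them so that $y_1>y_2>\cdots$. Unless stated otherwise, estimates hold w.h.p.

### 6.1. Reduction to the Largest Measurements

Fix $0<\zeta<\min(\varepsilon,1-\rho,1/30)$, and put
$$S=\{k:y_k>(1-\zeta)\ell\},\qquad M=\frac1m\sum_{k\notin S}y_kF_k.$$
Then $|S|\le n^{1/20}$. Lemma 5.1(3) gives
$$\|M\|\le1+(1-\zeta)\kappa+o(\kappa),\qquad a_1\le1+\kappa+o(\kappa).\tag{6.1}$$
The matrix $M$ is an average of independent matrices, with $\|\mathbb EM-I\|_F\le C$ and $\mathbb E\|M-\mathbb EM\|_F^2\le Cn/\theta$. Therefore
$$\|M-I\|_F=o(\kappa\sqrt n).\tag{6.2}$$

For $\lambda\in\Lambda=[1+(1-\zeta/2)\kappa,\ 1+2\kappa]$, define
$$B=(\lambda-M)^{-1},\qquad\tau=\frac m{\operatorname{tr}B},\qquad\omega=\frac{\tau\|B\|_F}{\operatorname{tr}B}.$$
All eigenvalues of $B$ lie in $[c/\kappa,C/\kappa]$. From (6.2) and the identity $(\lambda-1)B=I+B(M-I)$ we obtain
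$$\tau=(1+o(1))\theta(\lambda-1),\qquad\frac{d\tau}{d\lambda}\asymp\theta,\qquad\omega\asymp\frac{\ell}{\sqrt n}.\tag{6.3}$$

Condition on all $x(k)$ and on the $f_k$ with $k\notin S$. Let $F$ be the matrix with columns $f_k$, $k\in S$, and let $G=F^*BF$. Norms on $\mathbb C^S$ are the usual Euclidean norms. By (F2), $\|F\|^2\le(1+o(1))n$.

Apply (F3) in $x^\perp$ with $t=C\ell$. The components of the $f_k$ along $x$ add only $O(\ell\|B\|)$ to an entry of $G$. A union bound on a grid of mesh $m^{-5}$ makes the estimates uniform on $\Lambda$. Thus the entries of
$$\Gamma_0=\big(G-(\operatorname{tr}B)I\big)/\|B\|_F$$
are $O(\sqrt\ell)$. The Neumann series then gives
$$mG^{-1}=\tau I-\omega\Gamma,\qquad\|\Gamma-\Gamma_0\|=o(1),\qquad\|\Gamma\|\le C\sqrt\ell\,n^{1/20}.\tag{6.4}$$

For $\xi,\xi'\in\mathbb C^S$, put $\pi_k=|\xi_k|^2-|\xi'_k|^2$ and
$$\Psi(\xi,\xi')=\sum_{k\in S}\big(\pi_k^2-2(y_k-\tau)\pi_k\big)+(2\tau+\ell)\|\xi'\|^2-2\omega\langle\Gamma\xi,\xi\rangle.$$

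**Lemma 6.1.** Uniformly for $\lambda\in\Lambda$, $\mu\ge0$ and all $u,v$,
$$m\big(J_{\lambda,\mu}(u,v)-\|y\|^2\big)\ge\Psi(F^*p,F^*d).\tag{6.5}$$
Uniformly for $\lambda\in\Lambda$ and $\|\xi\|^2\le C|S|$,
$$m\big(\min L_\lambda-\|y\|^2\big)\le\Psi(\xi,0)+o(\omega).\tag{6.6}$$

**Proof.** Put $\pi_k=|p(k)|^2-|d(k)|^2$ for every $k$. By (2.1), the left side of (6.5) equals
$$\sum_{k\notin S}\pi_k^2+\sum_{k\in S}(\pi_k^2-2y_k\pi_k)+2m\langle B^{-1}p,p\rangle+2m\langle(\lambda+2\mu+M)d,d\rangle.$$
The first sum is nonnegative, and the last term is at least $\ell\|F^*d\|^2$. Subject to $F^*p=\xi$, the minimum of $\langle B^{-1}p,p\rangle$ is $\langle G^{-1}\xi,\xi\rangle$, attained at $p=BFG^{-1}\xi$. This proves (6.5).

For (6.6), take this $p$ and $d=0$. If $j\in S$ and $k\notin S$, then $f_j^\perp$ is independent of $Bf_k$. Hence $|\langle Bf_j,f_k\rangle|\le C\sqrt{\ell n}/\kappa$, uniformly on $\Lambda$ by the same grid. Since $\|G^{-1}\|\le C\kappa/n$, we obtain $|p(k)|\le C\sqrt{\ell|S|/n}\,\|\xi\|$ for $k\notin S$. The first sum is therefore at most $C\ell^3|S|^4/n=o(\omega)$. $\square$

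### 6.2. Proof of Theorem 3.2(1)

Choose $\bar\lambda\in\Lambda$ with $\tau=(1-\zeta/4)\ell$. By (6.1) and (6.3), $\bar\lambda\ge\rho a_1$. Let $\xi$ be the indicator of $\{k:y_k\ge\tau+1\}$. This set has at least $cm^{\zeta/4}$ elements, so (6.6) gives
$$\min L_{\bar\lambda}\le\|y\|^2-N/m,\qquad N=cm^{\zeta/4}.\tag{6.7}$$
In particular $a_1>\bar\lambda$, and so $a_1\in\Lambda$.

Take $\lambda=a_1$, $\xi=F^*e_1$ and $D=\operatorname{diag}(y_k)_{k\in S}$. The eigenvalue equation gives
$$e_1=\tfrac1mBFD\xi,\qquad(\tau-D)\xi=\omega\Gamma\xi.$$
The inequality $a_1-Q\succeq0$ gives $mG^{-1}\succeq D$, and hence $\tau\ge y_1-\omega\|\Gamma\|$. Since $y_1-y_2\ge2/\ell$, we have $\tau-y_k\ge1/\ell$ for $k\ge2$. By (6.4), the entries of $\xi$ other than $\xi_1$ have total norm $o(\|\xi\|)$. Thus $e_1$ is proportional to $B(f_1+w)$ with $\|w\|=o(\sqrt n)$.

By (6.2) and independence, $\|(M-I)f_1\|=o(\kappa\sqrt n)$. So $(a_1-1)Bf_1$ differs from $f_1$ by $o(\sqrt n)$, and
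$$\operatorname{dist}(e_1,f_1/\|f_1\|)=o(1).\tag{6.8}$$
As $|x(1)|^2\le2\ell$, this gives $|\langle e_1,x\rangle|=o(1)$.

Let $X$ be an optimal operator at some $\lambda\le\bar\lambda$. Its criterion value is at most $\min L_{\bar\lambda}$. It has at most one positive eigenvalue, and $Q\succeq0$. Hence (6.7) gives
$$\|\mathcal AX\|^2+N/m\le2\operatorname{tr}QX\le2a_1\|X\|.$$
In particular $X\ne0$. Keeping only the first measurement on the left,
$$2\sqrt N\,|\langle Xf_1,f_1\rangle|\le\langle Xf_1,f_1\rangle^2+N\le2ma_1\|X\|\le Cn\ell\|X\|.$$
Since $\ell/\sqrt N\to0$, (6.8) completes the proof. $\square$

### 6.3. Proof of Theorem 3.2(2)

*Step 1: a jump on a four-dimensional torus.* Let $v_\pm=(1,e^{\pm2\pi i/3},e^{\mp2\pi i/3},0)$. Define a Hermitian matrix $\Gamma_\star$ by
$$\langle\Gamma_\star\xi,\xi\rangle=-|\xi_1+\xi_2+\xi_3|^2+\beta\Big(|\langle\xi,v_+\rangle|^2+10\operatorname{Re}\big(\langle\xi,v_-\rangle\bar\xi_4\big)\Big).$$
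For $t\in[0,1]$, maximize this form subject to
$$|\xi_1|^2=|\xi_2|^2=|\xi_3|^2=1+t,\qquad|\xi_4|^2=t.$$
For $\beta=0$ the maximizers form two families, in which the first three entries are proportional to those of $v_+$ or of $v_-$. On these families $\operatorname{Im}(\xi_2\bar\xi_1)=\pm\frac{\sqrt3}2(1+t)$.

The coefficient of $\beta$ has maximum $9(1+t)$ on the first family and $30\sqrt{t(1+t)}$ on the second. So we can fix a small $\beta>0$ for which every maximizer satisfies:

> **(S)** $|\operatorname{Im}(\xi_2\bar\xi_1)|>1/2$ for all $t\in[0,1]$. The sign is positive at $t=0$ and negative at $t=1$.

By compactness, there is an absolute $\beta'>0$ such that (S) persists when the matrix and the squared moduli are perturbed by at most $4\beta'$, and maximizers are replaced by points whose value is within $\beta'$ of the maximum.

*Step 2: an event of positive probability.* The spacings $y_k-y_{k+1}$ are independent exponential variables with rates $k$. Hence the event
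$$y_1-y_2<\beta',\qquad y_2-y_3<\beta',\qquad|y_3-y_4-1|<\beta',\qquad y_4-y_5>2\tag{6.9}$$
has a positive probability that does not depend on $m$.

Let $\Lambda_*$ be the interval on which $t=y_4-\tau$ runs through $[0,1]$. By (6.3), it is contained in $\Lambda$ and has length $O(1/\theta)$. Let $B_*$ be the value of $B$ at $t=0$. On $\Lambda_*$ we have $\|B-B_*\|\le C\|B_*\|/\ell$. Applying (F3) to $B-B_*$ on the grid shows that the leading $4\times4$ block $\hat\Gamma$ of $\Gamma$ varies by only $o(1)$ on $\Lambda_*$.

Now diagonalize the compression of $B_*$ to $x^\perp$. Up to $o(1)$, the block $\hat\Gamma$ at $t=0$ is a normalized weighted sum of $n-1$ independent matrices $w_jw_j^*-I_4$, where the $w_j$ are standard Gaussian in $\mathbb C^4$. The weights are comparable to each other. By Lyapunov's central limit theorem, its conditional law tends to the Gaussian unitary ensemble, which has full support.

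Thus, with probability at least $p_0-o(1)$ for an absolute $p_0>0$, (6.9) holds and $\|\hat\Gamma-\Gamma_\star\|\le\beta'$ throughout $\Lambda_*$. We work on this event.

*Step 3: the optimal operators.* Let $X=pp^*-dd^*$ come from a minimizer at some $\lambda\in\Lambda_*$. Put $\xi=F^*p$ and $\xi'=F^*d$. Split $\xi=(\hat\xi,\check\xi)$ after the fourth entry, and let $t_k=y_k-\tau$ for $k\le4$.

For $k\in S$ with $k\ge5$ we have $1\le\tau-y_k\le\tau$. Also, $\omega\|\Gamma\|^2=o(1)$ by (6.4), so
$$2\omega\big|\langle\Gamma\xi,\xi\rangle-\langle\hat\Gamma\hat\xi,\hat\xi\rangle\big|\le\|\check\xi\|^2+o(\omega)\|\hat\xi\|^2.$$
Let $V$ be the maximum of the form $\hat\Gamma$ on the torus $\{|\xi_k|^2=t_k,\ k\le4\}$. Apply (6.6) to a maximizer, extended by zero, and apply (6.5) to $X$. We obtain
$$\sum_{k\le4}(\pi_k-t_k)^2+\ell\|\xi'\|^2+\|\check\xi\|^2+2\omega\big(V-\langle\hat\Gamma\hat\xi,\hat\xi\rangle\big)\le o(\omega)\big(1+\|\hat\xi\|^2\big).$$
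Since $\|\hat\xi\|^2\le\sum_{k\le4}|\pi_k|+\|\xi'\|^2$ and $\omega\to0$, the vector $\hat\xi$ is bounded. Consequently, uniformly in $\lambda$ and $\mu$,
$$\xi'=o(1),\qquad|\xi_k|^2=t_k+o(1)\ \ (k\le4),\qquad\langle\hat\Gamma\hat\xi,\hat\xi\rangle\ge V-o(1).$$

Step 1 now applies to
$$\operatorname{Im}\langle Xf_1,f_2\rangle=\operatorname{Im}(\xi_2\bar\xi_1)+o(1).$$
This continuous function of $X$ is nonzero on every optimal operator over $\Lambda_*$, and it has opposite signs at the two ends of $\Lambda_*$. The zero operator is optimal for $\lambda\ge a_1$, so $\Lambda_*\subset(0,a_1)$. Hence no continuous curve of optimal operators exists. $\square$

## 7. Conclusions

For complex Gaussian frames, the tracking hypothesis of [1] has a sharp threshold at $m=n\log n$. Above it, IRLS follows the global minimizer, computes the maximum likelihood estimate at a geometric rate independent of the dimension, and attains the Cramér–Rao bound to leading order. Below it, a few large measurements control the beginning of the path and can break it. Discarding them gives a regular path at constant redundancy, simultaneously for all signals.

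Two questions are not settled here. We have not shown that the probability of a jump tends to one below the threshold. Also, Theorem 3.2 rules out tracking in that range, but it does not say that IRLS fails to recover the signal there.
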